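# Orthogonal Beamforming Nearly Minimizes Per-Relay Power over All Codes in Static Two-Hop Rayleigh Networks with No More Pairs than Relays

Claude

*Autonomous unpublished manuscript*

***Abstract*—We consider $M$ source-destination (S-D) pairs that communicate through $N\ge M$ relays over $M$ subchannels, with no direct links and no links between relays. A standard design gives each pair its own subchannel and uses amplify-and-forward beamforming. We ask how much relay power could be saved by any other design, allowing shared subchannels, arbitrary codebooks, and nonlinear relays with unlimited memory. We assume known, static, i.i.d. Rayleigh gains, a fixed rate target per pair, and a source power $P_0$ of at least a sufficiently large multiple of $1/N$. We prove that, with probability tending to one, the minimum per-relay power over all codes is $M/(N^2\min\{P_0,1\})$ up to a factor $O(\ln^5N)$, and that orthogonal beamforming attains this order. The factor is constant when $M\le N/\ln^5N$ and $P_0$ is below a small multiple of $1/\ln N$. The proof rests on a new converse for arbitrary static gains, which depends on the spectral norms of entrywise products of the two hops. An explicit example shows that relabeling the destinations can change the minimum power by a factor of at least order $N/\ln^3N$.**

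***Index Terms*—Converse, multiple users, peer-to-peer, per-relay power, power efficiency, relay beamforming.**

## I. Introduction

A group of relays can deliver a weak signal with little power, provided that their transmissions add coherently at the destination. When many S-D pairs share the relays, each pair needs a different set of phases. The simplest solution is to place the pairs on orthogonal subchannels and form one beam for each. Ramezani-Kebrya, Dong, Liang, Boudreau, and Casselman [1] showed how to minimize the largest relay power within this architecture.

The architecture has a visible cost: every relay pays separately for every pair, so its power grows linearly in $M$. It is not evident that this cost is necessary. A relay transmission is heard by all destinations and might serve many of them at once. The relays could also mix subchannels, quantize, or decode parts of structured codewords. For special channels, sharing a subchannel does reduce the power by a factor of order $M$ (Section V).

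In this paper, we bound the possible saving over all coding schemes. For typical static channels with $M\le N$, it is at most polylogarithmic. The beamforming problem of [1] therefore approximates an information-theoretic limit of the network.

### A. Contributions

All results concern two-hop networks with static gains and without direct links, inter-relay links, or feedback.

- For i.i.d. Rayleigh gains, $M\le N$, a fixed rate target, and $P_0$ at least a large multiple of $1/N$, we determine the minimum per-relay power within a factor $O(\ln^5N)$. For $M\le N/\ln^5N$ and $P_0$ below a small multiple of $1/\ln N$, the factor is constant (Theorem 1).
- We prove a sum-rate converse for arbitrary gains of magnitude at most one and any numbers of pairs, relays, and subchannels. It places no restriction on the codebooks, the relay maps, or the block length (Theorem 2).
- We deduce that the best rate per unit total power in the Rayleigh network has order $\sqrt N$ when $M\le N/\ln^5N$. For all $M\le N$, it is at most $O(\sqrt N\ln^{5/2}N)$ (Corollary 1).

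### B. Related Work

Beam weights under individual relay power constraints were optimized for one pair in [2] and for orthogonal pairs in [1], [3]. Pairs sharing a channel were treated in [4] under a total power objective. These works fix the relaying strategy.

For one pair, Gastpar and Vetterli [5] found regimes in which amplify-and-forward is asymptotically optimal. The closest converse to ours is that of Niesen and Diggavi [6], who approximate the capacity of the single-pair network by a careful evaluation of the cut-set bound. For equal gains, their bound already exhibits the tradeoff between source and relay power in Theorem 1. A single-pair bound, however, cannot show that the relay powers needed by different pairs add up.

For many pairs, Dana and Hassibi [7] achieved a power efficiency of order $\sqrt N$ with up to $\sqrt N$ simultaneous pairs. Related protocols are analyzed in [8], [9]. The cut-set converse of Oyman and Paulraj [9] allows an efficiency of order $N$. There are reasons to expect gains from more elaborate codes: $N$ relays give $N$ pairs full degrees of freedom at high signal-to-noise ratio (SNR) [10], and fast fading permits interference neutralization at finite SNR [11]. Converses beyond the cut-set bound are known for a single Gaussian relay [12]. We know of no published converse that yields the multi-pair power law proved here.

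Our proof borrows several ideas. Correlating a genie's noise with channel noise is in the spirit of Sato [13]. Removing one relay at a time is a cavity argument [14]. Averaging over the SNR of a side channel to control posterior covariances comes from stochastic localization [15], [16]. The additional steps are Lemma 1, which uses Lieb's concavity theorem [17], and a comparison of two linearizations of the same quantity, one at each hop.

### C. Organization and Notations

Section II formulates the problem. Section III presents the main results and the converse argument. Section IV treats the rate per unit power, Section V gives the example, and Section VI concludes. The remaining proofs are in the appendices.

*Notation:* Information is measured in nats. We write $\|\cdot\|$ for the Euclidean or spectral norm and $\|\cdot\|_F$ for the Frobenius norm. We identify $\mathbb C^d$ with $\mathbb R^{2d}$ through $\langle x,y\rangle=\mathrm{Re}\,x^Hy$. A Gaussian vector is *standard* if it has zero mean and identity real covariance. The letter $C$ denotes a universal constant that may change from line to line.

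## II. System Model and Problem Formulation

### A. System Model

There are $M$ S-D pairs, $N$ relays, and $F$ subchannels. On subchannel $\nu$, the gain from source $m$ to relay $i$ is $h_{m,i}(\nu)$, and the gain from relay $i$ to destination $m$ is $g_{m,i}(\nu)$. The gains are constant in time and known to all nodes.

A code uses every subchannel $n$ times in each of two phases. Let $d=nF$, and let $H_{m,i}$ and $G_{m,i}$ be the $d\times d$ diagonal matrices of gains. The messages are independent and uniform, and source $m$ maps its message to $X_m\in\mathbb C^d$. Relay $i$ transmits $T_i$ and destination $m$ receives $Y_m$, where

$$T_i=f_i\Big(\sum_{m=1}^M H_{m,i}X_m+Z_i\Big),\qquad Y_m=\sum_{i=1}^N G_{m,i}T_i+Z'_m. \tag{1}$$

The noises are independent $\mathcal{CN}(0,I)$ vectors. The maps $f_i:\mathbb C^d\to\mathbb C^d$ are arbitrary measurable functions. The powers of source $m$ and relay $i$ are $\mathbb E\|X_m\|^2/n$ and $\mathbb E\|T_i\|^2/n$. Rates $R_1,\dots,R_M$, also normalized by $n$, are achievable if they can be approached with vanishing average error probability.

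### B. Problem Formulation

Let $F=M$, give each source power $P_0$, and fix an SNR target $\gamma_0>0$. In [1], pair $m$ uses only subchannel $m$, where relay $i$ applies a weight $w_{m,i}$. The resulting minimum per-relay power is

$$
\begin{aligned}
P_{\rm BF}=\ &\min_{\{w_{m,i}\}}\ \max_i\ \sum_m|w_{m,i}|^2\big(1+P_0|h_{m,i}(m)|^2\big)\\
&\text{subject to }\ \frac{P_0\big|\sum_i g_{m,i}(m)w_{m,i}h_{m,i}(m)\big|^2}{1+\sum_i|g_{m,i}(m)w_{m,i}|^2}\ge\gamma_0\quad\text{for all }m.
\end{aligned} \tag{2}
$$

This design gives each pair the rate $R_0=\ln(1+\gamma_0)$.

Let $P^\star$ be the infimum of all $P_r$ for which some sequence of codes (1) achieves rate $R_0$ for every pair, with source powers at most $P_0$ and relay powers at most $P_r$. Clearly $P^\star\le P_{\rm BF}$. Our goal is a bound in the other direction.

## III. Minimum Per-Relay Power over All Codes

### A. Near Optimality of Orthogonal Beamforming

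We call the network *Rayleigh* if all gains are drawn once, independently, from $\mathcal{CN}(0,1)$. "With high probability" means with probability tending to one as $N\to\infty$, uniformly in $M\le N$. Define

$$K\triangleq 1+\frac{M\ln^5N}{N}.$$

*Theorem 1:* Fix $\gamma_0>0$. There are positive constants $c_1,\dots,c_4$, depending only on $\gamma_0$, such that the following hold with high probability in the Rayleigh network with $F=M\le N$:

$$P_{\rm BF}\le \frac{c_1M}{N^2\min\{P_0,1\}}\quad\text{for all }P_0\ge \frac{c_2}{N}, \tag{3}$$

$$P^\star\ge \frac{c_3M}{KN^2P_0}\quad\text{for all }0<P_0\le \frac{c_4}{\ln N}, \tag{4}$$

$$P^\star\ge \frac{c_3M}{N^2}\quad\text{for all }P_0>0. \tag{5}$$

*Proof:* See Appendix D.

Thus $P_{\rm BF}/P^\star=O(K)$ for $c_2/N\le P_0\le c_4/\ln N$. For larger $P_0$, the ratio is $O(1/\min\{P_0,1\})$, which is $O(\ln N)$.

The condition $P_0\ge c_2/N$ is necessary up to its constant, because the first hop limits each rate to $P_0\max_\nu\sum_i|h_{m,i}(\nu)|^2=O(NP_0)$. The bound (5) follows from the second hop alone. The substance of the theorem is (4), which exceeds (5) by a factor of up to order $N/K$.

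### B. A Converse for Arbitrary Gains

By rescaling the powers, we may assume that all gains have magnitude at most one. Let $\pi$ denote a monomial, with coefficient one, in $F$ complex variables and their conjugates. Write $|\pi|$ for its degree and $\pi(h_{m,i})$ for its value at $(h_{m,i}(1),\dots,h_{m,i}(F))$. Define

$$\kappa\triangleq\sup_{\nu,\ |\pi|\ge1}2^{-|\pi|/2}\max\Big\{\big\|[g_{m,i}(\nu)\pi(h_{m,i})]_{m,i}\big\|,\ \big\|[h_{m,i}(\nu)\pi(g_{m,i})]_{m,i}\big\|\Big\}. \tag{6}$$

For $|\pi|=1$, the rows of these $M\times N$ matrices are entrywise products of the two hops, like the vectors $\mathbf f_m$ of [1]. Thus $\kappa$ measures how well one set of relay weights can serve many pairs. We always have $\kappa^2\le MN$.

*Theorem 2:* Let $M$, $N$, and $F$ be arbitrary, and let all gains have magnitude at most one. Put

$$\chi\triangleq\kappa^2+M\ln^3(2MN).$$

If $(R_1,\dots,R_M)$ is achievable in (1) with total source power $P$ and total relay power $Q$, then

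$$\sum_{m=1}^M R_m\le C\Big(\frac Ps+s\chi Q\Big)\qquad\text{for every }0<s\le\frac1{16}. \tag{7}$$

In particular, $\sum_mR_m\le C\sqrt{\chi PQ}$ whenever $\chi Q\ge256P$.

To prove the theorem, we reveal to each destination a noisy copy of its codeword, which costs the first term of (7). We then remove the relays one at a time. Each removal costs two terms that can be summed over the pairs using (6), plus a small remainder.

### C. Gaussian Preliminaries

We use three standard facts, also in conditional form. Throughout, $B$ and $\Xi$ are independent standard Gaussian vectors.

**(F1)** If $U$ is independent of $B$, then $I(U;\sqrt tU+B)\le t\,\mathbb E\|U\|^2/2$. The derivative of this mutual information in $t$ is $\frac12\mathrm{mmse}(U\mid\sqrt tU+B)$, where mmse is the minimum mean square error [18].

**(F2)** If the law of $Z$ has relative entropy $D$ with respect to the standard Gaussian law, then there is a coupling $Z=\Gamma+\eta$ with $\Gamma$ standard and $\mathbb E\|\eta\|^2\le2D$ [19]. In particular, $\|\mathbb EZ\|^2\le2D$.

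**(F3)** The complex Hermite polynomials [20] form an orthonormal basis $\{e_\alpha\}$ of Gaussian $L^2$ on $\mathbb C^d$. They are indexed by the monomials $\alpha$ in $d$ variables and their conjugates, and the one of degree zero equals $1$. If $Z=DB+(I-DD^H)^{1/2}\Xi$ for a diagonal contraction $D$, then

$$\mathbb E[e_\alpha(Z)\mid B]=\alpha(D)e_\alpha(B),$$

where $\alpha(D)$ is $\alpha$ evaluated at the diagonal of $D$.

The log-likelihood of a long code can have very large curvature near a decoding threshold. The next lemma shows that, after averaging over the SNR, it can still be linearized with an error that does not involve the dimension.

*Lemma 1:* Let $U$ and $\delta$ be random vectors of the same dimension, with $U$ bounded. Let $O$ be any side information, and let $B$ be standard and independent of $(U,\delta,O)$. Define

$$\Lambda_t(z)=\ln\mathbb E\big[e^{\langle z,U\rangle-t\|U\|^2/2}\,\big|\,O\big],\qquad z_t=tU+\sqrt tB,\qquad \hat U_t=\mathbb E[U\mid z_t,O].$$

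Suppose that $\mathbb E\|\delta\|^2\le\varepsilon$ and $\mathbb E\|U\|^2\le e^\ell\varepsilon$, where $\ell\ge2$. Then, for any measurable $c(t)\in[0,t]$,

$$\int_1^2\Big|\mathbb E\big[\Lambda_t(z_t+c(t)\delta)-\Lambda_t(z_t)-c(t)\langle\hat U_t,\delta\rangle\big]\Big|\,dt\le C\ell\varepsilon. \tag{8}$$

*Proof:* See Appendix A.

### D. Removing the Relays One at a Time

Fix a code and $s\in(0,1/16]$. We may assume that each $T_i$ is bounded. Indeed, setting $T_i$ to zero outside a large ball does not increase its power and changes the error probability arbitrarily little. We multiply all signals by $\sqrt2$, so that the noises are standard.

Let $\mathbf X=(X_1,\dots,X_M)$, and let $X_{-m}$ omit $X_m$. Define

$$E_S=\sum_m\mathbb E\|X_m\|^2,\qquad q_i=\mathbb E\|T_i\|^2,\qquad E_R=\sum_iq_i,$$

$$\bar q_i=q_i+\frac1N\Big(E_R+\frac{E_S}{s^2\chi}\Big),\qquad \ell=4\ln(2MN).$$

For a set $A$ of relays, let $q_A$ and $\bar q_A$ be the corresponding sums over $A$.

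Fix a pair $m$, a set $A$, and $t,\theta\in[1,2]$. With new independent standard vectors $B$ and $B'$, put

$$U=X_m/\sqrt s,\qquad \mathcal V=\big(U+B,\ \sqrt tU+B',\ X_{-m}\big),$$

$$S=\sum_{i\in A}G_{m,i}T_i,\qquad Y=\sqrt\theta S+Z'_m,\qquad J_{m,A}=I(X_m;Y\mid\mathcal V).$$

Let $\hat U=\mathbb E[U\mid\mathcal V,Y]$ and $\hat S=\mathbb E[S\mid\mathcal V,Y]$. We suppress their dependence on $(m,A,t,\theta)$, and write $\operatorname{avg}$ for the average over $(t,\theta)\in[1,2]^2$. Since $\chi N\le e^\ell$ and $N^2\le e^\ell$, every relay $i$ satisfies

$$\mathbb E\|U\|^2\le e^\ell s\bar q_i,\qquad \mathbb E\|S\|^2\le NE_R\le e^\ell\bar q_i. \tag{9}$$

Expand each relay output in its own noise as

$$T_i=\sum_\alpha T_{i,\alpha}(\mathbf X)e_\alpha(Z_i).$$

The coefficients do not depend on $m$, and $\sum_\alpha\mathbb E\|T_{i,\alpha}\|^2=q_i$. For $k=0,1,2$, define

$$\tau^{(k)}_{m,i}=\sum_{|\alpha|\ge k}s^{|\alpha|/2}\alpha(H_{m,i})\,T_{i,\alpha}(\mathbf X)\,e_\alpha(B). \tag{10}$$

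*Proposition 1:* For every $m$ and every $i\in A$,

$$\operatorname{avg}\big(J_{m,A}-J_{m,A\setminus i}\big)\le\operatorname{avg}\Big(\sqrt s\,\mathbb E\langle\hat U,H_{m,i}^HZ_i\rangle+\theta\,\mathbb E\langle\hat S,G_{m,i}\tau^{(2)}_{m,i}\rangle\Big)+C\ell^3s\bar q_i. \tag{11}$$

*Proof:* See Appendix B.

The vectors $\hat U$ and $\hat S$ in (11) are the same for all $i\in A$. We can therefore sum over the relays before taking norms, which preserves the cancellation between their phases.

*Proposition 2:* For all $A$, $t$, and $\theta$,

$$\sum_m\sum_{i\in A}\sqrt s\,\mathbb E\langle\hat U,H_{m,i}^HZ_i\rangle\le C\sqrt{\chi E_Sq_A}, \tag{12}$$

$$\sum_m\sum_{i\in A}\theta\,\mathbb E\langle\hat S,G_{m,i}\tau^{(2)}_{m,i}\rangle\le Cs\chi q_A. \tag{13}$$

*Proof:* See Appendix C.

*Proof of Theorem 2:* Order the relays uniformly at random, and let $A_k$ consist of the first $k$. Given $A_k$, its last relay is uniform on $A_k$. Also, $J_{m,\emptyset}=0$ and $M\ell^3\le64\chi$. Telescoping and applying the two propositions gives

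$$\sum_m\operatorname{avg}J_{m,A_N}\le C\sum_{k=1}^N\frac1k\,\mathbb E\Big[\sqrt{\chi E_Sq_{A_k}}+s\chi\bar q_{A_k}\Big].$$

We have $\mathbb Eq_{A_k}=kE_R/N$ and $\mathbb E\bar q_{A_k}=(k/N)\sum_i\bar q_i$. Jensen's inequality and $\sum_{k\le N}(kN)^{-1/2}\le2$ bound the right-hand side by

$$C\Big(\sqrt{\chi E_SE_R}+s\chi E_R+\frac{E_S}s\Big)\le C\Big(\frac{E_S}s+s\chi E_R\Big).$$

The messages are independent and $\theta\ge1$. Hence (F1) gives

$$I(X_m;Y_m)\le I(X_m;\mathcal V)+J_{m,A_N}\le\frac{3\,\mathbb E\|X_m\|^2}{2s}+J_{m,A_N}.$$

Average over $(t,\theta)$ and sum over $m$. Since $E_S\le2nP$ and $E_R\le2nQ$, Fano's inequality yields (7). ∎

The bound is linear in the energies. It therefore also covers codes with private or common randomness independent of the messages and noises, by conditioning on that randomness.

## IV. Maximizing the Rate per Unit Power

We next let the network divide a total power budget freely between the sources and the relays.

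*Corollary 1:* In the Rayleigh network with $F=M\le N$, with high probability, every achievable rate tuple satisfies

$$\sum_mR_m\le C\sqrt{KN}\,(P+Q). \tag{14}$$

Moreover, orthogonal beamforming achieves $\sum_mR_m\ge\sqrt N(P+Q)/C$ at suitable positive powers.

*Proof:* Let $L=5\ln N$. Appendix D shows that, with high probability, dividing all gains by $\sqrt L$ gives a network covered by Theorem 2, with powers $LP$ and $LQ$ and with $\chi\le CKN/L^2$. Take $s=L/\sqrt{KN}$, which is at most $1/16$ for large $N$. This proves (14).

For the second claim, use (3) with $\gamma_0=1$ and $P_0=N^{-1/2}$. The sum rate is $M\ln2$, and $P+Q\le(1+c_1)M/\sqrt N$. ∎

The order $\sqrt N$ achieved in [7] is thus optimal in this two-hop model when $M\le N/\ln^5N$. It is optimal within a factor $O(\ln^{5/2}N)$ for all $M\le N$.

## V. An Explicit Example

The following example shows that Theorem 1 needs an assumption on the gains.

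*Proposition 3:* Fix $\gamma_0>0$. Let $M=F=N$ be a sufficiently large prime with $N\equiv2\pmod3$. Let $P_0=2\gamma_0/N$, let $\omega$ be a primitive $N$th root of unity, and set $h_{m,i}(\nu)=\omega^{mi}$.

1. If $g_{m,i}(\nu)=\omega^{-mi}$, then $P^\star\le(1+2\gamma_0)/N$, whereas $P_{\rm BF}\ge1/2$.
2. If $g_{m,i}(\nu)=\omega^{-m^3i}$, then $P^\star\ge c/\ln^3N$, where $c>0$ depends only on $\gamma_0$.

*Proof:* In the first network, let all pairs use one subchannel, and let every relay multiply its input by $N^{-1/2}$. Each relay uses power $(1+2\gamma_0)/N$. Destination $m$ receives $\sqrt NX_m$ plus noise of variance two, with no interference, so its SNR is $\gamma_0$.

In (2), the SNR of pair $m$ is at most $P_0N\sum_i|w_{m,i}|^2$. Each pair therefore consumes total relay power at least $1/2$, and $P_{\rm BF}\ge1/2$.

In the second network, each matrix in (6) has entries $\omega^{p(m)i}$, where $p(m)=rm-m^3$ or $p(m)=m-rm^3$ for an integer $r$. Such a polynomial takes each value modulo $N$ at most three times. Rows with different values are orthogonal, so $\kappa^2\le3N$. By (7), any feasible per-relay power $P_r$ satisfies

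$$NR_0\le C\big(\gamma_0/s+sN^2P_r\ln^3N\big).$$

Taking $s=2C\gamma_0/(NR_0)$ proves the claim. ∎

Since $m\mapsto m^3$ is a permutation modulo $N$, the two networks differ only in the labels of their destinations. Every cut that separates all sources from all destinations has the same value in both. Such cuts therefore cannot yield Theorem 2.

## VI. Conclusions

We have bounded the per-relay power that arbitrary coding can save over orthogonal relay beamforming. In static two-hop Rayleigh networks with $M\le N$, a fixed rate target, and source power at least a large multiple of $1/N$, the saving is at most polylogarithmic. It is at most a constant when, in addition, $M\le N/\ln^5N$ and $P_0\le c_4/\ln N$. We have not determined the sharp constant, whether the logarithms are necessary, or the minimum power when $M$ is much larger than $N$.

## Appendix A: Proof of Lemma 1

The function $\Lambda_t$ is convex, and its gradient at $z_t$ is $\hat U_t$. The expression inside the expectation in (8) is therefore nonnegative and nondecreasing in $c(t)$. It suffices to take $c(t)=t$, and we call the resulting expectation $r(t)$. Since $U$ is bounded, $\Lambda_t$ is uniformly Lipschitz. By truncation and dominated convergence, we may assume that $\delta$ is bounded.

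*1) Reduction to entropies.* Put $V_u=U+u\delta+B/\sqrt t$ for $u\in[0,1]$. Given $O$, the log-density of $V_0$ is $\Lambda_t(tv)-t\|v\|^2/2$ plus a constant. Its expectation at $V_1$ is at most $-h(V_1\mid O)$, by Gibbs' inequality. Hence

$$r(t)\le h(V_0\mid O)-h(V_1\mid O)+t\,\mathbb E\langle U-\hat U_t,\delta\rangle+t\varepsilon/2. \tag{A.1}$$

Let $\Omega_t=\delta+B''/\sqrt t$, with $B''$ a new standard vector, and let $\psi(u)=h(V_u\mid\Omega_t,O)$. Then $h(V_1\mid O)\ge\psi(1)$. By (F1),

$$h(V_0\mid O)-\psi(0)=I(V_0;\Omega_t\mid O)\le I(\delta;\Omega_t\mid O)\le t\varepsilon/2. \tag{A.2}$$

Let $\Sigma$ be the real conditional covariance matrix of $(U+u\delta,\delta)$ given $(V_u,\Omega_t,O)$, with blocks $\Sigma_{11}$, $\Sigma_{12}$, and $\Sigma_{22}$. The gradient and Hessian of the output entropy of a linear Gaussian channel with respect to its channel matrix [21, Lemma 1 and Theorem 4] give

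$$\psi'(u)=t\,\mathbb E\operatorname{tr}\Sigma_{12},\qquad \psi''(u)=t\,\mathbb E\operatorname{tr}\Sigma_{22}-t^2\,\mathbb E\operatorname{tr}\big(\Sigma_{12}^2+\Sigma_{11}\Sigma_{22}\big).$$

In particular, $\psi'(0)=t\,\mathbb E\langle U-\tilde U_t,\delta\rangle$, where $\tilde U_t=\mathbb E[U\mid V_0,\Omega_t,O]$. Taylor's formula, (A.1), (A.2), and $t\le2$ now imply

$$r(t)\le2\varepsilon+2\sqrt{\varepsilon\,\mathbb E\|\tilde U_t-\hat U_t\|^2}+4\int_0^1\mathbb E\big[\|\Sigma_{12}\|_F^2+\operatorname{tr}\Sigma_{11}\Sigma_{22}\big]du. \tag{A.3}$$

*2) The change of estimator.* For $t\le2$, the observation $\Omega_t$ is a degraded version of $\Omega_2$. Thus

$$\mathbb E\|\tilde U_t-\hat U_t\|^2\le\mathrm{mmse}(U\mid z_t,O)-\mathrm{mmse}(U\mid z_t,\Omega_2,O).$$

The right-hand side is nonnegative. By (F1), its integral over $[0,2]$ equals $2I(z_2;\Omega_2\mid O)$, which is at most $2\varepsilon$ by (A.2). By the Cauchy–Schwarz inequality, the second term of (A.3) integrates to at most $C\varepsilon$.

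*3) The covariance terms.* Fix $u$. Realize the observations of $(U+u\delta,\delta)$ at all SNRs $t$ with one Brownian motion, and let $\mathcal F_t$ be generated by these observations up to $t$ and by $O$. Comparing with the best linear estimator based on the next increment gives, for $a>0$,

$$\mathbb E[\Sigma(t+a)\mid\mathcal F_t]\preceq\Sigma(t)\big(I+a\Sigma(t)\big)^{-1}. \tag{A.4}$$

The same inequality holds with $\Sigma_{11}$ in place of $\Sigma$, by using only the first part of the increment.

Take the trace of the lower right block of (A.4), take expectations, divide by $a$, integrate in $t$, and let $a\downarrow0$. All matrices are bounded, so we obtain

$$\int_1^2\mathbb E\big[\|\Sigma_{12}\|_F^2+\|\Sigma_{22}\|_F^2\big]dt\le\varepsilon. \tag{A.5}$$

Set $\beta=1/\ell\le1/2$. Lieb's theorem [17] states that $(A_1,A_2)\mapsto\operatorname{tr}A_1^\beta A_2^{1-\beta}$ is jointly concave on positive semidefinite matrices. This map is also nondecreasing in each argument, because powers in $[0,1]$ are operator monotone. Let

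$$\phi(t)=\mathbb E\operatorname{tr}\Sigma_{11}^\beta\Sigma_{22}^{1-\beta}.$$

Apply conditional Jensen's inequality, (A.4) for $\Sigma_{11}$, and $\mathbb E[\Sigma_{22}(t+a)\mid\mathcal F_t]\preceq\Sigma_{22}(t)$. With all matrices evaluated at $t$, we get

$$\phi(t+a)\le\mathbb E\operatorname{tr}\Sigma_{11}^\beta(I+a\Sigma_{11})^{-\beta}\Sigma_{22}^{1-\beta}=\phi(t)-a\beta\,\mathbb E\operatorname{tr}\Sigma_{11}^{1+\beta}\Sigma_{22}^{1-\beta}+O(a^2).$$

Integrating as before and using Hölder's inequality gives

$$\beta\int_1^2\mathbb E\operatorname{tr}\Sigma_{11}^{1+\beta}\Sigma_{22}^{1-\beta}\,dt\le\phi(1)\le(4e^\ell\varepsilon)^\beta\varepsilon^{1-\beta}\le2e\varepsilon. \tag{A.6}$$

For $x,y\ge0$, we have $xy\le x^{1+\beta}y^{1-\beta}+y^2$, as is seen by separating the cases $x\ge y$ and $x<y$. Apply this to each pair of eigenvalues of $\Sigma_{11}$ and $\Sigma_{22}$, weighted by the squared inner product of their eigenvectors. Summing yields

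$$\operatorname{tr}\Sigma_{11}\Sigma_{22}\le\operatorname{tr}\Sigma_{11}^{1+\beta}\Sigma_{22}^{1-\beta}+\|\Sigma_{22}\|_F^2.$$

By (A.5) and (A.6), the last term of (A.3) integrates to at most $C\ell\varepsilon$. ∎

## Appendix B: Proof of Proposition 1

Fix $m$ and $i\in A$, and write $H=H_{m,i}$ and $G=G_{m,i}$. For real $|\rho|\le1/2$, let $\mathbb P_\rho$ be the law obtained by taking

$$B=\rho H^HZ_i+(I-\rho^2H^HH)^{1/2}\Xi, \tag{B.1}$$

with $\Xi$ a new standard vector. The law used in Section III-D is $\mathbb P_0$. Neither the law of $(\mathbf X,Y)$ nor that of $(\mathbf X,\mathcal V)$ depends on $\rho$. Let $p(y\mid\mathcal V)$ be the conditional density of $Y$ under $\mathbb P_0$, and define

$$\Psi(\rho)=\mathbb E_\rho\ln p(Y\mid\mathcal V)-\mathbb E_0\ln p(Y\mid\mathcal V).$$

*1) At $\rho=\sqrt s$, the destination can simulate relay $i$.* For this value of $\rho$, we have $Z_i=\sqrt sHB+\tilde Z$, where $\tilde Z$ is independent of $\mathbf X$, $B$, $B'$, and all the other channel noises. The input of relay $i$ equals

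$$\sqrt sH(U+B)+\sum_{k\ne m}H_{k,i}X_k+\tilde Z. \tag{B.2}$$

Thus $T_i$ is a function of $(\mathcal V,\tilde Z)$, and data processing gives

$$h_\rho(Y\mid\mathcal V)-h(Y\mid\mathbf X)\le I_\rho(X_m;Y\mid\mathcal V)\le J_{m,A\setminus i}.$$

Since $J_{m,A}=h_0(Y\mid\mathcal V)-h(Y\mid\mathbf X)$, it follows that

$$J_{m,A}-J_{m,A\setminus i}\le h_0(Y\mid\mathcal V)-h_{\sqrt s}(Y\mid\mathcal V)=\Psi(\sqrt s)+\mathcal D, \tag{B.3}$$

where $\mathcal D$ is the relative entropy of the law of $(\mathcal V,Y)$ under $\mathbb P_{\sqrt s}$ with respect to its law under $\mathbb P_0$.

*2) A coupling.* Given $\mathbf X$, the other relay outputs are independent of $Z_i$. Hence (F1) gives $I(Z_i;Y\mid\mathbf X)\le\theta q_i/2\le q_i$. Apply (F2) conditionally on $(\mathbf X,Y)$, with a measurable choice of couplings. This gives

$$Z_i=\Gamma+\eta,\qquad\mathbb E\|\eta\|^2\le2q_i,$$

where $\Gamma$ is standard and independent of $(\mathbf X,Y)$. We take $(\Xi,B')$ independent of all these variables. The vector in (B.1) becomes

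$$B=B^0+\rho H^H\eta,\qquad B^0=\rho H^H\Gamma+(I-\rho^2H^HH)^{1/2}\Xi.$$

Here $B^0$ is standard and independent of $(\mathbf X,Y,B')$. Using $B^0$ in place of $B$ therefore gives the $\mathbb P_0$ law of $(\mathbf X,\mathcal V,Y)$.

Given $(\mathbf X,Y,\Gamma,\eta)$, the vectors $B$ and $B^0$ are Gaussian with the same covariance, which is at least $(1-\rho^2)I$. By data processing,

$$\mathcal D\le\frac{s\,\mathbb E\|\eta\|^2}{2(1-s)}\le2sq_i. \tag{B.4}$$

*3) Linearization at the first hop.* Write $V=U+B$ and $V'=\sqrt tU+B'$. By Bayes' rule, $\ln p(Y\mid\mathcal V)$ is the sum of a function of $(Y,X_{-m})$, a function of $\mathcal V$, and

$$\ln\mathbb E\big[e^{\langle z,U\rangle-(1+t)\|U\|^2/2}\,\big|\,Y,X_{-m}\big]\quad\text{evaluated at }z=V+\sqrt tV'. \tag{B.5}$$

The first two terms do not contribute to $\Psi$.

Use Lemma 1 with $O=(U+B^0,Y,X_{-m})$, $\delta=\rho H^H\eta$, $c(t)=1$, and Gaussian vector $B'$. Up to a function of $O$, the expression (B.5) equals $\Lambda_t(z_t+\delta)$. With $B^0$ in place of $B$, it equals $\Lambda_t(z_t)$, up to the same function. Let $\hat U^0$ be the $\mathbb P_0$ estimator $\hat U$ evaluated with $B^0$, and put

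$$a(\rho)=\rho\,\mathbb E\langle\hat U^0,H^H\eta\rangle.$$

By (9), the lemma applies with $\varepsilon=\bar q_i$ for every $|\rho|\le1/2$, and with $\varepsilon=2s\bar q_i$ for $\rho=\sqrt s$. Therefore

$$\operatorname{avg}|\Psi(\rho)-a(\rho)|\le C\ell\bar q_i,\qquad\operatorname{avg}|\Psi(\sqrt s)-a(\sqrt s)|\le C\ell s\bar q_i. \tag{B.6}$$

The estimator $\hat U^0$ is a function of $(\mathbf X,Y,B',B^0)$, and this function does not depend on $\rho$. Expand it in the basis $e_\alpha(B^0)$, and expand $\mathbb E[\eta\mid\mathbf X,Y,\Gamma]$ in the basis $e_\alpha(\Gamma)$. By (F3) with $D=\rho H$, the function $a(\rho)$ is a power series in $\rho$. By the Cauchy–Schwarz inequality and (9), each coefficient has magnitude at most

$$\big(\mathbb E\|U\|^2\,\mathbb E\|\eta\|^2\big)^{1/2}\le Ce^{\ell/2}\bar q_i.$$

Since $\mathbb E[\eta\mid\mathbf X,Y]=\mathbb E[Z_i\mid\mathbf X,Y]$, we also have

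$$a(0)=0,\qquad a'(0)=\mathbb E_0\langle\hat U,H^HZ_i\rangle. \tag{B.7}$$

*4) Linearization at the second hop.* Under $\mathbb P_\rho$, let $T_i^\circ$ be the output of relay $i$ for the same $\mathbf X$ and a fresh independent noise. Define $S^\circ$ and $Y^\circ$ with $T_i^\circ$ in place of $T_i$. Then $(\mathbf X,\mathcal V,T_i^\circ,S^\circ,Y^\circ)$ has the $\mathbb P_0$ law of $(\mathbf X,\mathcal V,T_i,S,Y)$.

Use Lemma 1 with hidden vector $S^\circ$, side information $O=\mathcal V$, SNR parameter $\theta$, Gaussian vector $Z'_m$, perturbation $\delta=G(T_i-T_i^\circ)$, and $c(\theta)=\theta$. In this application,

$$\ln p(y\mid\mathcal V)=\Lambda_\theta(\sqrt\theta y)-\|y\|^2/2+\text{const},\qquad\sqrt\theta Y=\sqrt\theta Y^\circ+\theta\delta,$$

and $\mathbb E\|Y\|^2=\mathbb E\|Y^\circ\|^2$.

Given $(\mathbf X,B)$, the output $T_i$ is independent of $(B',Y^\circ)$. In the linear term of the lemma, we may thus replace $T_i$ by

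$$\tau(\rho)\triangleq\mathbb E_\rho[T_i\mid\mathbf X,B]=\sum_\alpha\rho^{|\alpha|}\alpha(H)T_{i,\alpha}(\mathbf X)e_\alpha(B), \tag{B.8}$$

where we used (F3). The linear term becomes

$$b(\rho)=\theta\,\mathbb E_0\big\langle\hat S,G\big(\tau(\rho)-T_i\big)\big\rangle.$$

By (9), the lemma applies with $\varepsilon=4\bar q_i$. Hence

$$\operatorname{avg}|\Psi(\rho)-b(\rho)|\le C\ell\bar q_i\qquad\text{for }|\rho|\le1/2. \tag{B.9}$$

By (B.8) and (9), $b$ is also a power series with coefficients of magnitude at most $Ce^{\ell/2}\bar q_i$. Moreover,

$$b(\sqrt s)-b(0)-\sqrt s\,b'(0)=\theta\,\mathbb E_0\langle\hat S,G\tau^{(2)}_{m,i}\rangle. \tag{B.10}$$

*5) Comparison of the two series.* The error in (B.9) lacks the factor $s$ required in (11). We recover this factor from analyticity. Let $\Delta=\operatorname{avg}(a-b)$. By (B.6) and (B.9), $|\Delta|\le C\ell\bar q_i$ on $[-1/2,1/2]$.

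Split the series $\Delta$ into a polynomial of degree $\lceil\ell\rceil$ and a tail. The tail on $[-1/2,1/2]$, and its second derivative on $[-1/4,1/4]$, are both bounded by $Ce^{\ell/2}2^{-\ell}\bar q_i\le C\bar q_i$. The polynomial is therefore bounded by $C\ell\bar q_i$ on $[-1/2,1/2]$.

Bernstein's inequality states that a polynomial $f$ of degree $k$ satisfies $|f'(x)|\le k(r^2-x^2)^{-1/2}\max_{[-r,r]}|f|$ for $|x|<r$. Applying it with $r=1/2$ and then with $r=3/8$ gives

$$|\Delta''|\le C\ell^3\bar q_i\quad\text{on }[-1/4,1/4].$$

Since $\sqrt s\le1/4$ and $a(0)=0$, Taylor's formula for $\Delta$ yields

$$\operatorname{avg}a(\sqrt s)\le\operatorname{avg}\big[\sqrt s\,a'(0)+b(\sqrt s)-b(0)-\sqrt s\,b'(0)\big]+C\ell^3s\bar q_i.$$

Combining this with (B.3), (B.4), the second bound in (B.6), (B.7), and (B.10) proves (11). ∎

## Appendix C: Proof of Proposition 2

Let $w_i$, $i\in A$, be random vectors that do not depend on $m$, and let $|\alpha|\ge1$. Applying (6) to each coordinate gives

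$$\sum_m\mathbb E\Big\|\sum_{i\in A}G_{m,i}\,\alpha(H_{m,i})w_i\Big\|^2\le2^{|\alpha|}\kappa^2\sum_{i\in A}\mathbb E\|w_i\|^2. \tag{C.1}$$

Conjugation preserves spectral norms, so the same bound holds with $H_{m,i}^H\alpha(G_{m,i}^H)$ in place of $G_{m,i}\alpha(H_{m,i})$. All expectations below are under $\mathbb P_0$.

*1) Proof of (12).* Let $W_i=2T_i+\Xi_i$, where $\Xi_i$ is standard and independent of $(\mathbf X,Z_i)$. Define

$$\zeta_i(\mathbf X,W_i)=\mathbb E[Z_i\mid\mathbf X,W_i]=\sum_\alpha\zeta_{i,\alpha}(\mathbf X,T_i)e_\alpha(\Xi_i).$$

The functions $\zeta_{i,\alpha}$ do not depend on $m$. By (F2) and (F1),

$$\sum_\alpha\mathbb E\|\zeta_{i,\alpha}\|^2=\mathbb E\|\zeta_i\|^2\le2I(Z_i;W_i\mid\mathbf X)\le4q_i. \tag{C.2}$$

For a given $m$, put $D_i=(\sqrt\theta/2)G_{m,i}$. Realize $\Xi_i$ as $D_i^HZ'_m+(I-D_i^HD_i)^{1/2}\xi_i$, with $\xi_i$ a new standard vector. Then $Z'_m-D_i\Xi_i$ is independent of $\Xi_i$, and

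$$Y=D_iW_i+(Z'_m-D_i\Xi_i)+\sqrt\theta\sum_{k\in A\setminus i}G_{m,k}T_k.$$

Consequently, $Z_i$ is independent of $(\mathcal V,Y)$ given $(\mathbf X,W_i)$. We may replace $Z_i$ by $\zeta_i$ in (12), and then average over $\xi_i$ using (F3). This gives

$$\sum_{i\in A}\mathbb E\langle\hat U,H_{m,i}^HZ_i\rangle=\mathbb E\langle\hat U,u_m\rangle,$$

where

$$u_m=\sum_\alpha\Big(\frac{\sqrt\theta}2\Big)^{|\alpha|}e_\alpha(Z'_m)\sum_{i\in A}H_{m,i}^H\,\alpha(G_{m,i}^H)\,\zeta_{i,\alpha}.$$

Terms with different $\alpha$ are orthogonal. For $|\alpha|\ge1$, we use (C.1) and $\theta/4\le1/2$. For $|\alpha|=0$, the vectors $\zeta_{i,\alpha}$ are independent and have zero mean given $\mathbf X$, so their energies add. Together with (C.2), these observations give

$$\sum_m\mathbb E\|u_m\|^2\le4(\kappa^2+M)q_A\le C\chi q_A.$$

Since $\sum_m\mathbb E\|\hat U\|^2\le E_S/s$, the Cauchy–Schwarz inequality proves (12).

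*2) Proof of (13).* Put $v_m^{(k)}=\sum_{i\in A}G_{m,i}\tau^{(k)}_{m,i}$. By (10), orthogonality, and (C.1),

$$\sum_m\mathbb E\|v_m^{(k)}\|^2\le(2s)^k\kappa^2q_A,\qquad k=1,2. \tag{C.3}$$

By (B.2) and (B.8), $\tau^{(0)}_{m,i}$ depends on $(\mathbf X,B)$ only through $(U+B,X_{-m})$. Thus $v_m^{(0)}=\mathbb E[S\mid\mathbf X]+v_m^{(1)}$ is a function of $\mathcal V$. Using it as an estimator of $S$, and using the conditional independence of the relays given $\mathbf X$, we find

$$\mathbb E\|S-\hat S\|^2\le\mathbb E\|S-v_m^{(0)}\|^2\le q_A+\mathbb E\|v_m^{(1)}\|^2.$$

The vector $B$ is independent of $(\mathbf X,S)$, so $\mathbb E\langle S,v_m^{(2)}\rangle=0$. We may therefore replace $\hat S$ by $\hat S-S$ in (13). The Cauchy–Schwarz inequality and (C.3) bound its left-hand side by

$$2\sqrt{(M+2s\kappa^2)q_A}\cdot2s\kappa\sqrt{q_A}\le Cs\chi q_A.\qquad∎$$

## Appendix D: Proof of Theorem 1

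*1) Proof of (3).* In this step, the gains of pair $m$ are those of subchannel $m$. Let $p=\min\{P_0,1\}$. Choose

$$|w_{m,i}|^2=\frac{a^2}{1+P_0|h_{m,i}|^2},$$

with phases that make every $g_{m,i}w_{m,i}h_{m,i}$ nonnegative. Each relay then uses power $Ma^2$.

By Chernoff's bound and a union bound, there is a universal $b>0$ such that, with high probability, every $m$ satisfies

$$\sum_i\frac{|g_{m,i}h_{m,i}|}{\sqrt{1+|h_{m,i}|^2}}\ge bN,\qquad\sum_i|g_{m,i}|^2\le2N.$$

Since $P_0x/(1+P_0x)\ge px/(1+x)$ for $x\ge0$, every SNR is at least $a^2pb^2N^2/(1+2a^2N)$. Take $a^2=2\gamma_0/(pb^2N^2)$. If $pN\ge4\gamma_0/b^2$, then $2a^2N\le1$, and the target is met. This proves (3) for large $N$.

*2) Proof of (5).* In the normalization of (1), we have $I(X_m;Y_m)\le\mathbb E\|\sum_iG_{m,i}T_i\|^2$. Summing over $m$ and applying Fano's inequality shows that any feasible $P_r$ satisfies

$$MR_0\le NP_r\max_\nu\big\|[g_{m,i}(\nu)]_{m,i}\big\|^2.$$

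An $M\times N$ matrix of independent $\mathcal{CN}(0,1)$ entries with $M\le N$ has squared norm at most $CN$, except with probability exponentially small in $N$. A union bound over $\nu$ gives (5).

*3) A bound on $\kappa$.* Let $L=5\ln N$. There are at most $2N^3$ gains, so all of them have squared magnitude at most $L$, except with probability at most $2N^{-2}$. Divide the gains by $\sqrt L$. The equivalent powers are $LP$ and $LQ$.

Consider one matrix in (6) for these normalized gains. Set its $(m,i)$ entry to zero whenever some gain with indices $(m,i)$ exceeds one in magnitude. With high probability, this changes none of the matrices. The modified entries are independent, symmetrically distributed, and bounded by one. Their second moments are at most $L^{-2}$, because $|\pi|\ge1$.

We use the following result [22, Corollary 3.12]. Suppose that a real symmetric $r\times r$ matrix has independent, symmetrically distributed entries on and above the diagonal, all bounded by one, and that each row has total variance at most $\sigma^2$. Then its norm exceeds $3\sigma+x$ with probability at most $re^{-x^2/C}$.

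Apply this to the symmetric dilations of the real and imaginary parts, with $\sigma=x=\sqrt N/L$. Our matrix has norm at most $8\sqrt N/L$, except with probability at most $4Ne^{-N/(CL^2)}$.

There are $e^{O(\ln^2N)}$ matrices with $|\pi|\le4\ln N$, so a union bound covers all of them. For larger degrees, the norm is at most $N\le2^{|\pi|/2}$. With high probability, therefore,

$$\kappa^2\le\frac{CN}{L^2},\qquad\chi\le C\Big(\frac N{L^2}+ML^3\Big)\le\frac{CKN}{L^2}.$$

*4) Proof of (4).* Apply Theorem 2 to the normalized network, with powers $LMP_0$ and $LNP_r$. For a universal constant $C_0$,

$$MR_0\le C_0\Big(\frac{LMP_0}s+\frac{sKN^2P_r}L\Big).$$

Choose $s=2C_0LP_0/R_0$. This is at most $1/16$ when $P_0\le c_4/\ln N$, with $c_4=R_0/(160C_0)$. The first term on the right-hand side then contributes $MR_0/2$, and we obtain

$$P_r\ge\frac{MR_0^2}{4C_0^2KN^2P_0}.\qquad∎$$
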